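# PLANGLS: TURNING DRAFT ACCURACY INTO WATERMARK STRENGTH AT NO COST IN ACCEPTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Watermarking and speculative decoding are usually studied as a trade-off, and under online training the goal has been to hold the watermark fixed while the draft improves. We show that a better draft can make the watermark stronger. Strength is the expected negative log p-value per token of a detector that knows neither model, with an ideal key for each response. We construct PlanGLS, a decoder whose text and accepted lengths have exactly the law of unwatermarked Gumbel-max list sampling. It uses extra draft computation and no extra target computation. For every target with entropy $\rho\le1$ nats per token and every draft with mismatch rate $\varepsilon$, a suitably tuned PlanGLS has strength at least $\rho-(2+o(1))\sqrt{\rho\varepsilon\log(1/(\rho\varepsilon))}$ on long responses as $\varepsilon\to0$. No distortion-free watermark asymptotically exceeds $\rho$. For fixed lookahead, the loss is optimal within a factor $2\sqrt2+o(1)$ in the worst case over targets, drafts and vocabularies. In contrast, every decoder with lookahead $L$ whose strength does not depend on the draft has strength $O((L+1)\rho^2)$ on long responses of some target with entropy at least $\rho$. This includes all drafter-invariant decoders, with any number of drafts.

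## 1 INTRODUCTION

A serving system for a large language model often contains two models. The target defines the output distribution, and a cheap draft predicts the target so that several tokens can be verified in one pass (Leviathan et al., 2023). If the output is watermarked, the draft is usually regarded as a liability. Hu & Huang (2024) prove a trade-off between acceptance and watermark strength, and later work seeks to recover the strength of watermarked generation without a draft (He et al., 2026; Liu et al., 2026; Sander et al., 2026).

WOSpec (Anonymous, 2026) brings this question to drafts that are trained during serving. Its decoder, WMGLS, is drafter invariant: it returns the same watermarked text for every draft. Training then improves speed and leaves the watermark alone. That watermark can be weak, however. For Llama-2-7B-chat on GSM8K, WOSpec reports a log perplexity of 0.124 nats per token, a watermark strength of 0.008, and a detection rate of about 2%.

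One source of such a gap is understood. A detector without the model cannot tell which positions offered a choice, so it must also score the many positions where the token was forced. No token-by-token watermark avoids this loss (Lattimore, 2026). We ask: *can the accuracy that a draft gains from training be converted into watermark strength without lowering acceptance, and at what rate?*

Suppose a free choice between two tokens is followed by 99 forced tokens. A token-level watermark hides one informative score among 100. An accurate draft can roll out both continuations, so the key can choose between the two complete strings, and the detector reads a single informative score. To use this idea in general, we must keep the target law and the acceptance law exact when the rollouts are wrong. We must also let the detector find the scored strings without knowing the draft.

Our contributions are as follows. They concern detectors that know neither model and ideal per-response keys. Responses have $T$ tokens and entropy $\rho$ per token.

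- **Stability limits strength.** If the strength of a decoder with lookahead $L$ does not depend on the draft, it is $O((L+1)\rho^2+1/T)$ in the worst case over targets (Section 4.1).
- **Planning the watermark with the draft.** PlanGLS has the text and acceptance law of unwatermarked list sampling. With enough draft computation, its strength approaches $\rho$ on long responses as the draft becomes accurate. One detector serves all drafts and tolerates edits at a bounded cost per edit (Section 4.3).
- **The optimal rate.** For fixed $L$, $\rho\le1$, long responses and small mismatch rate $\varepsilon$, the smallest possible loss of strength is $\Theta(\min\{\rho,\sqrt{\rho\varepsilon\log(1/(\rho\varepsilon))}\})$ in the worst case over targets, drafts and vocabularies (Section 5).

## 2 RELATED WORK

**Watermarking language models.** The Gumbel-max watermark is due to Aaronson & Kirchner (2023). The detection guarantee of Christ et al. (2024) requires total entropy of order $\sqrt T$. Lattimore (2026) proves that Gumbel-max with a refined detector is nearly optimal among token-by-token schemes with model-free detectors, for symmetric i.i.d. next-token distributions. Theorem 1 uses the "rare high entropy" example of that paper and extends its barrier to decoders that inspect arbitrarily wide trees of bounded depth.

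Watermarking longer strings is known to help. Huang et al. (2023) study optimal couplings given the whole sequence distribution. Giboulot & Furon (2024) and Bahri & Wieting (2024) select among several continuations sampled from the target, and Chen et al. (2026) watermark pairs of tokens. Here the long continuations come from an imperfect draft, and the target does only the work of ordinary speculative decoding.

**Watermarking with speculative decoding.** Hu & Huang (2024), He et al. (2026), Liu et al. (2026) and Sander et al. (2026) aim to preserve a token-level watermark during verification. Sander et al. reuse the leftovers of an exponential race, a device they credit to AutoMark. Lemma 1 rests on the same memorylessness. Propagating minima through a tree is the structure behind A\* sampling and stochastic beam search (Maddison et al., 2014; Kool et al., 2019).

**Drafter invariance and online adaptation.** We use the coupling of Daliri et al. (2025), its list version by Rowan et al. (2025), and the splitting of random numbers introduced in WOSpec. The draft may be updated by any rule, including those of Liu et al. (2024) and Qian et al. (2026).

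**Coding with side information.** The value of knowing future constraints is classical. It separates the causal channel of Shannon (1958) from the non-causal channels of Kuznetsov & Tsybakov (1974) and Gelfand & Pinsker (1980), and it underlies wet paper steganography (Fridrich et al., 2005). Our draft supplies this knowledge unreliably. The resulting square root has the same origin as the optimal checkpoint interval of Young (1974).

## 3 PROBLEM FORMULATION

**Models.** Responses have $T\ge2$ tokens from a vocabulary $\mathcal W$ of size $V\ge2$. We suppress the prompt and use natural logarithms. The target $p(\cdot\mid h)$ and draft $q(\cdot\mid h)$ are arbitrary functions of the history $h$. For a distribution $r$, let $Z_r(S)=\arg\min_v S_v/r(v)$, with $s/0=\infty$. If the $S_v$ are i.i.d. $\mathrm{Exp}(1)$, then $Z_r(S)\sim r$. For such $S$, put $\mu(r,r')=\Pr[Z_r(S)\ne Z_{r'}(S)]$. With $Y\sim p$, the *entropy* and *mismatch rate* are

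$$\rho(p)=\frac{H(Y)}T,\qquad \varepsilon(p,q)=\frac1T\sum_{t=1}^T\mathbb E\,\mu\big(p(\cdot\mid Y_{<t}),\,q(\cdot\mid Y_{<t})\big).$$

We have $D_{\rm TV}\le\mu\le2D_{\rm TV}$ (Daliri et al., 2025).

**Speculative decoding steps.** A *decoder with lookahead $L$* has the key $\kappa$, private randomness and unlimited access to $q$. In a step starting at the committed history $h$, it may read $p(\cdot\mid hw)$ for any number of strings $w$ with $|w|\le L$. It then irrevocably commits at least one token. We require that it almost surely never commits a token of target probability zero. It is *distortion-free* if $Y\sim p$ on average over the key and private randomness. Our impossibility results do not need distortion-freeness.

**Keys.** Pseudorandom values are treated as independent random variables. Each response has its own key, independent of its prompt and current draft. Such a key can be derived from a master key, the prompt, and the number $j$ of times that prompt has been served. A union bound with weights $1/(j(j+1))$ lets a detector ignore $j$ at a cost of at most $2\log(j+1)$ nats.

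**Detection.** A *detector* is a function $P(y,\kappa)\in(0,1]$, depending on neither model, such that $\Pr_\kappa[P(y,\kappa)\le\alpha]\le\alpha$ for every fixed text $y$ and every $\alpha$. Following Hu & Huang (2024) and WOSpec, the *strength* of a decoder and detector is

$$\sigma(p,q)=\tfrac1T\,\mathbb E[-\log P(Y,\kappa)].$$

Summing over texts gives $\Pr[P(Y,\kappa)\le e^{-x}p(Y)]\le e^{-x}$. Hence $\sigma\le\rho+1/T$ for every distortion-free decoder. By Markov's inequality, such a decoder also satisfies

$$\Pr[P(Y,\kappa)\ge e^xp(Y)]\le\big(T(\rho-\sigma)+1\big)/x\qquad(x>0).$$

Thus strength close to $\rho$ means that the evidence in a typical response is close to its full surprisal.

**Problem: strength as a function of the draft.** *(Q1)* How strong can a watermark be if draft updates must leave its strength unchanged? *(Q2)* Without this requirement, what is the best strength at mismatch rate $\varepsilon$, and must acceptance be sacrificed to approach it?

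## 4 DRAFT-PLANNED WATERMARKING

### 4.1 The Cost of a Stable Watermark

**Definition 1 (Stability).** A decoder and detector are *stable* if, for every $p$, the strength $\sigma(p,q)$ does not depend on $q$.

A drafter-invariant decoder, such as WMGLS, is stable with every detector.

**Theorem 1 (Stable watermarks).** *Fix a stable decoder with lookahead $L$ and its detector. Let $\rho=(k\log2)/T$ for an integer $1\le k\le T/(2L+2)$. There is a target with $\rho(p)\ge\rho$ such that, for every draft, including $q=p$,*

$$\sigma(p,q)\le100(L+1)\rho^2+3/T.$$

*Proof sketch.* Stability lets us replace the draft by an uninformative one. Let a few random positions be free, and force the others to random bits. A block of $L+1$ positions contains a choice with probability $O((L+1)\rho)$. Its contribution to the evidence is of the order of the square of this probability. Appendix A.1 gives the proof.

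### 4.2 Gumbel-Max List Sampling

Conditional Gumbel-max list sampling (GLS) grows $K$ draft sequences of length $L$ (Rowan et al., 2025). At a node reached by $J$ of them, it draws independent vectors $S^{(1)},\dots,S^{(J)}$ of unit exponentials. Sequence $j$ proposes $Z_q(S^{(j)})$, and the target token is $Z_p(\min_jS^{(j)})$. Verification commits target tokens until one of them leaves the tree.

WMGLS generates these vectors from a single vector $S$:

$$S^{(j)}_v=S_v/J+\mathbb 1\{j\ne O_v\}\,N_v^{(j)}.\tag{1}$$

Here the $O_v$ are uniform on the $J$ sequences, the $N^{(j)}_v$ are $\mathrm{Exp}(1)$, and all are independent. If $S$ has i.i.d. $\mathrm{Exp}(1)$ entries, so does the array (1) (Anonymous, 2026, Lemma 1). The target token is $Z_p(S)$. We keep this step and change how $S$ is obtained from the key.

### 4.3 Planned GLS (PlanGLS)

We let the draft race whole strings, and then convert that race into random numbers for individual tokens. The conversion uses the following fact.

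**Lemma 1 (Refreshing a race).** *Let $(M_v)_{v\in\mathcal W}$ and $\zeta$ be i.i.d. $\mathrm{Exp}(1)$, and let $q$ be a distribution. Put $M=\min_vM_v/q_v$ and $S_v=M_v+q_v(\zeta-M)$. Then $M$ and $(S_v)_{v\in\mathcal W}$ are i.i.d. $\mathrm{Exp}(1)$.*

**Construction.** Fix $c>0$. The draft cuts every text into *segments*. A segment starting after history $g$ is the shortest continuation $w$ with $q(w\mid g)\le e^{-c}$ or $|gw|=T$. Call $w$ *open* if neither condition holds. The open strings are the internal nodes of a finite *segment tree*, whose leaves are the possible segments.

The key supplies independent scores $A(i,w)\sim\mathrm{Exp}(1)$ for all indices $i\ge1$ and strings $w$. Auxiliary randomness supplies independent $\zeta(i,w)\sim\mathrm{Exp}(1)$. In the tree of an $i$-th segment starting after $g$, define

$$M(w)=\begin{cases}A(i,w),&w\text{ a leaf},\\ \min_vM(wv)/q(v\mid gw),&w\text{ open},\end{cases}\tag{2}$$

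and, for open $w$,

$$S_{gw,v}=M(wv)+q(v\mid gw)\big(\zeta(i,w)-M(w)\big).\tag{3}$$

Every history $h$ of length below $T$ is uniquely a sequence of completed segments followed by an open string. So (3) defines $S_h$ for every such $h$, without consulting the target.

> **Algorithm 1: One step of PlanGLS**
> 1. Grow $K$ draft sequences of length $L$ from the committed history. At each node $h$, compute $S_h$ by (2)–(3), split it by (1), and let sequence $j$ propose $Z_{q(\cdot\mid h)}(S^{(j)})$.
> 2. Evaluate the target on the resulting draft tree in one pass.
> 3. Starting at the root, commit $Z_{p(\cdot\mid h)}(S_h)$ and move to the child with that label. Stop if there is no such child or the response is complete.

A segment tree has at most $e^c$ open nodes at each depth, so it costs at most $Te^c$ draft evaluations. A step uses at most $KL+1$ segment trees. A segment may extend over many verification steps.

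**Detector.** The detector does not know where the draft made its cuts, so it sums over them. Let $\varphi_\gamma(s)=\gamma\min\{1,s\}^{\gamma-1}$ and

$$F_\gamma(y)=\sum_{k=1}^{T}\ \sum_{y=w_1\cdots w_k}\ \prod_{i=1}^k\gamma(1-\gamma)^{|w_i|}\,\varphi_\gamma\big(A(i,w_i)\big),\tag{4}$$

where the strings $w_i$ may be empty. It returns $P=\min\{1,1/F\}$, where $F=\frac1T\sum_{n=2}^TF_{1/n}$. Dynamic programming over the segment index and end position computes $F$ in polynomial time. The detector does not use $p$, $q$, $c$, $K$ or $L$.

**Theorem 2 (Planned GLS).** *The function $P$ is a detector. For every target, draft, $K\ge1$, $L\ge0$ and $c>0$, the following hold.*

(i) (Acceptance of GLS.) *The text and the numbers of tokens committed in successive steps have the same joint law as in unwatermarked conditional GLS. In particular, PlanGLS is distortion-free.*

(ii) (Strength.) *For every integer $2\le n\le T$ with $\Lambda:=2\log(2n)\le c$,*

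$$\sigma(p,q)\ \ge\ \Big(1-\frac1n\Big)\Big(1-\frac\Lambda c\Big)\rho(p)-(c+4)\,\varepsilon(p,q)-\frac2n-\frac{3\log(2T)}T.\tag{5}$$

(iii) (Edits.) *If at most $m$ tokens are inserted, deleted or substituted before detection, (5) holds with its right side reduced by $m(c+\log(VT^2)+2)/T$.*

*Proof sketch.* Applying Lemma 1 from the leaves upward shows that the vectors $S_h$ along any text are i.i.d., which gives (i). When the target follows the draft's choice $Z_q(S_h)$, the value $M$ is multiplied by the draft probability of that token. The score at the end of a segment therefore accumulates the surprisal of the whole segment. A mismatch discards at most $c$ accumulated nats, and each segment costs the detector about $\Lambda$ nats. These are the two main losses in (5). Appendices A.2 and A.3 give the proof.

On Theorem 1's targets, stable decoders can obtain only $O(1)$ nats of evidence from total entropy of order $\sqrt{T/(L+1)}$. With $q=p$, $n=T$ and $c=4\log(2T)$, PlanGLS obtains at least $(T-1)\rho/2-O(\log T)$ nats on every target, using polynomially many draft evaluations.

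The width of the segment trees need not grow with $T$. For $\rho\le1$ and $0<\eta\le\frac12$, take $n=\lceil9/(\eta\rho)\rceil$ and $c=3\Lambda/\eta$. Then $e^c=(\eta\rho)^{-O(1/\eta)}$, and (5) gives $\sigma\ge(1-\eta)\rho-O(\log T/T)$ whenever $T\ge n$ and $\varepsilon\le\eta\rho/(3c+12)$.

**Implication for online learning.** Each response has a fresh key, so Theorem 2 applies conditionally on all earlier responses, under any update rule. Acceptance is therefore that of GLS throughout the stream. The bound (5) is linear in $\rho$ and $\varepsilon$, so it also holds for their averages over the stream. Let $\mathcal L$ be the average expected per-token divergence $D_{\rm KL}(p\|q)$ of the drafts being served. By Pinsker's and Jensen's inequalities, the average mismatch rate is at most $\sqrt{2\mathcal L}$. Lowering the usual distillation loss thus raises the guaranteed strength, with an unchanged detector.

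## 5 THE OPTIMAL RATE

We now show that the square-root loss cannot be removed by a better decoder or detector. Fix $L$ and define

$$\sigma_V^*(\rho,\varepsilon)=\limsup_{T\to\infty}\ \sup_{\text{decoder, detector}}\ \inf_{\rho(p)\ge\rho,\ \varepsilon(p,q)\le\varepsilon}\sigma(p,q),\qquad\sigma^*=\inf_V\sigma_V^*.$$

The supremum covers all decoders with lookahead $L$, whatever their speed, number of drafts or computation.

**Theorem 3 (Optimal strength).** *Fix $L$.*

(i) *Let $\delta=\sqrt{\rho\varepsilon\log(1/(\rho\varepsilon))}$. As $\varepsilon\to0$, uniformly in $0<\rho\le1$,*

$$(1-o(1))\min\{\rho,\ \delta/\sqrt2\}\ \le\ \rho-\sigma^*(\rho,\varepsilon)\ \le\ \min\{\rho,\ (2+o(1))\delta\}.$$

*PlanGLS, with $c$ chosen from $\rho$ and $\varepsilon$, achieves the right-hand bound for every vocabulary.*

(ii) *For fixed $V\ge5$ and fixed $0<\rho\le10^{-3}$, all sufficiently small $\varepsilon$ satisfy*

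$$\rho-\sigma_V^*(\rho,\varepsilon)\ge\tfrac14\sqrt{\rho\varepsilon\log(1/\rho)}.$$

In the setting of (i), almost all of the entropy can be guaranteed as evidence exactly when $\varepsilon\log(1/\varepsilon)=o(\rho)$. If $\rho\le\varepsilon\log(1/\varepsilon)$, only a vanishing fraction can be guaranteed.

*Proof sketch.* Each block of the hard target contains one burst of entropy at a random position. Just beyond the lookahead, the target occasionally departs from the draft, which changes the rest of the block. Evidence placed before this point costs the detector the location of the burst. Evidence placed after it is lost when the departure occurs. Lemma 3 uses a martingale maximal inequality to show that every detector pays one of these costs. A backward induction extends it to decoders that coordinate across blocks. See Appendices A.4 and A.5.

**Limitations.** The results are theoretical. Planning costs grow exponentially with $c$ and require a draft that can be rolled out without target features. The guarantee needs a mismatch rate below the entropy by a logarithmic factor, which is far more accurate than the drafts in the WOSpec experiments. Theorems 1 and 3 are worst-case statements, and they do not apply to detectors that can query either model. Theorem 3 leaves open the leading constant and the case of lookahead growing with $1/\varepsilon$.

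## 6 CONCLUSION

For detectors without model access, keeping watermark strength independent of the draft can forfeit most of the available evidence. Planning with the draft recovers that evidence as the draft becomes accurate, and it leaves the acceptance law of list sampling unchanged. For fixed lookahead and entropy at most one nat per token, its asymptotic worst-case loss is optimal up to a constant factor.

## A PROOFS

Both impossibility proofs use two consequences of Section 3. First, given the draft, key and private randomness, token $Y_t$ depends only on the target's distributions for positions up to $t+L$. Second, every detector satisfies

$$\mathbb E_\kappa\big[\eta\,P(y,\kappa)^{\eta-1}\big]\le\int_0^1\eta u^{\eta-1}\,du=1\qquad(0<\eta\le1)\tag{6}$$

for every fixed $y$.

### A.1 Proof of Theorem 1

By stability we may fix the draft in advance. Put $\beta=k/T$, $\ell=L+1$ and $x=\beta\ell\le\frac12$. Draw a target on two tokens as follows. Independently, each position is *free* with probability $\beta$, in which case its distribution is uniform. Otherwise it is forced to a uniformly drawn bit. These distributions do not depend on earlier tokens.

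Fix the key and private randomness. Cut the positions into consecutive blocks of length $\ell$, the last possibly shorter. There are at most $3T/(2\ell)$ blocks. Let $\theta_b$ be the target's distributions in block $b$, and let $Y_b$ be the output block. Then $Y_b$ is a function of $\theta_{\le b+1}$. If block $b$ has no free position, $Y_b$ is a function of $\theta_b$. Blocks with non-positive index are empty.

*Step 1: two fresh blocks.* Consider $m\le2\ell$ positions, and condition on any information about the target at other positions. The output on these positions equals a given string if all are forced to that string. It can equal the string only if none is forced to the opposite bit. Its density $f$ relative to the uniform law therefore lies in $[(1-\beta)^m,(1+\beta)^m]$. Its divergence from uniform is at most

$$\operatorname{Var}f\le(\max f-1)(1-\min f)\le(e^{2x}-1)\,2x\le7x^2.\tag{7}$$

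*Step 2: one block given the past.* We bound $|Y_b|\log2-H(Y_b\mid Y_{<b})$. Further conditioning can only increase this quantity. Condition on $\theta_{\le b-2}$.

If block $b-2$ has no free position, this determines $Y_{\le b-2}$. Applying (7) to $(Y_{b-1},Y_b)$ and using the chain rule gives the bound $7x^2$.

Otherwise, which has probability at most $x$, condition also on $\theta_{b-1}$. This again determines $Y_{\le b-2}$. Apply (7) to $Y_b$. Conditioning on $Y_{b-1}$ lowers its entropy by at most $\log2$ times the number of free positions in block $b-1$. That number has mean at most $x$, independently of block $b-2$.

Averaging the two cases gives at most $8x^2$ per block. Hence $Y$ has divergence at most $12\ell k^2/T$ from the uniform law on $\{0,1\}^T$.

*Step 3: detection.* Let $F=P^{-1/2}/2$, and let $\bar F$ be its mean over uniform binary texts. The variational inequality for divergence gives $\mathbb E\log F(Y)\le12\ell k^2/T+\log\bar F$. Average over the key and private randomness. By (6) and Jensen's inequality, $\mathbb E\log\bar F\le0$, so

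$$\mathbb E[-\log P]\le24\ell k^2/T+2\log2.$$

A binomial variable with integer mean $k$ has median $k$, so at least $k$ positions are free with probability at least $\frac12$. Since $-\log P\ge0$, some such target has $T\sigma\le48\ell k^2/T+3$. Finally, $48/(\log2)^2<100$. □

### A.2 Proof of Lemma 1 and Theorem 2(i)

*Proof of Lemma 1.* Let $R=(M_v-q_vM)_v$. The event $\{M>a\}$ has probability $e^{-a}$. Given this event, the variables $M_v-q_va$ are i.i.d. $\mathrm{Exp}(1)$, and this shift does not change $R$. Thus $M\sim\mathrm{Exp}(1)$ is independent of $R$. Exchanging $M$ and $\zeta$ shows that $(M,S)=(M,R+q\zeta)$ has the law of $(\zeta,R+qM)=(\zeta,(M_v)_v)$. □

**Lemma 2 (Random numbers along a text).** *Fix $y\in\mathcal W^T$, and let $M_i$ be the value (2) at the root of its $i$-th segment tree. The variables $M_i$ and $S_{y_{<t},v}$, over all $i,t,v$, are i.i.d. $\mathrm{Exp}(1)$.*

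*Proof.* Different segments use different indices $i$, so it suffices to treat one. By induction on height, every $M(w)$ is $\mathrm{Exp}(1)$ and depends only on variables in the subtree of $w$.

Now move up the path of $y$. We claim that at each node $w$, the value $M(w)$ and the vectors $S$ on the path from $w$ downward have i.i.d. $\mathrm{Exp}(1)$ entries. This is clear at the leaf. Suppose it holds at the child $wv$ on the path. The other children have disjoint subtrees. Hence all child values, $\zeta(i,w)$, and the entries of the vectors $S$ from $wv$ downward are independent unit exponentials. Lemma 1 replaces the child values and $\zeta(i,w)$ by $S_{gw}$ and $M(w)$, which proves the claim at $w$. □

*Proof of Theorem 2(i).* Fix a text $y$ and a set of step boundaries. Whether the decoder produces them is determined by the vectors $S_h$ and the splitting variables at the prefixes $h$ of $y$. Indeed, these determine the target token at each prefix and which draft sequences follow it. By Lemma 2, this event has the same probability as when every $S_h$ is drawn afresh. In that case (1) produces exactly the random numbers of conditional GLS, and each token is a Gumbel-max sample from $p$. □

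### A.3 Proof of the Remaining Parts of Theorem 2

*Validity.* For $A\sim\mathrm{Exp}(1)$ and $0<\gamma\le1$,

$$\mathbb E\varphi_\gamma(A)=1-\gamma\int_0^1s^{\gamma-1}(1-e^{-s})\,ds+\gamma e^{-1}\le1,$$

because the integral is at least $\int_0^1(1-e^{-s})\,ds=e^{-1}$. For a fixed text, the scores in each product of (4) have distinct indices and are independent. Therefore, for $\gamma\le\frac12$,

$$\mathbb EF_\gamma(y)\le(1-\gamma)^{|y|}\sum_{k\ge1}\binom{|y|+k-1}{k-1}\gamma^k=\frac\gamma{1-\gamma}\le1.$$

Markov's inequality shows that $P$ is a detector.

*Step 1: the score of a segment.* Let the output have segments $w_1,\dots,w_k$, occupying position sets $I_1,\dots,I_k$, and put $A_i=A(i,w_i)$. At position $t$, with $h=Y_{<t}$, write

$$p_t=p(Y_t\mid h),\quad q_t=q(Y_t\mid h),\quad\Theta_t=S_{h,Y_t}/p_t,\quad\ell_t=-\log\max\{p_t,q_t\}.$$

Let $\mathcal D$ be the set of mismatches, that is, positions where $Y_t\ne Z_{q(\cdot\mid h)}(S_h)$.

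Write $h=gw$ as in (3). By (2) and (3), $M(wY_t)=q_tM(w)+R_t$, where $0\le R_t\le S_{h,Y_t}=p_t\Theta_t$. The token $Z_{q(\cdot\mid h)}(S_h)$ attains the minimum in (2), so $R_t=0$ for $t\notin\mathcal D$. Unrolling gives

$$A_i=M_i\prod_{t\in I_i}q_t+\sum_{t\in I_i\cap\mathcal D}R_t\prod_{s\in I_i,\,s>t}q_s.$$

Let $u$ be the last mismatch in $I_i$, or the first position of $I_i$ if there is none. Let $a_i$ and $b_i$ be the sums of $\ell_t$ over $t\in I_i$ with $t<u$ and $t\ge u$, respectively. Bounding each term above gives $A_i\le e^{-b_i}(M_i+\sum_{t\in I_i\cap\mathcal D}\Theta_t)$. Since $\log z\le z-1$,

$$\log(1/A_i)\ge b_i-(M_i-1)-\sum_{t\in I_i\cap\mathcal D}\Theta_t.\tag{8}$$

*Step 2: paying for the segments.* The part of a segment before $u$ is open, so $a_i<c$. If the segment contains a mismatch, we use

$$b_i-\Lambda\ge(1-\Lambda/c)(a_i+b_i)-c.$$

If it contains none and $i<k$, then $a_i=0$ and

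$$c\le-\sum_{t\in I_i}\log q_t=b_i+\sum_{t\in I_i}\log^+(p_t/q_t).$$

Multiplying by $\Lambda/c\le1$ gives $b_i-\Lambda\ge(1-\Lambda/c)b_i-\sum_{t\in I_i}\log^+(p_t/q_t)$. A final segment without a mismatch costs at most $\Lambda$. Summing,

$$\sum_i(b_i-\Lambda)\ge\Big(1-\frac\Lambda c\Big)\sum_t\ell_t-c|\mathcal D|-\sum_{t\notin\mathcal D}\log^+\frac{p_t}{q_t}-\Lambda.\tag{9}$$

*Step 3: expectations.* The event $\{Y=y\}$ depends only on the vectors $S$ along $y$. Lemma 2 therefore gives $\mathbb E\sum_i(M_i-1)=0$. It also shows that, given $Y_{<t}=h$, the vector $S_h$ has i.i.d. $\mathrm{Exp}(1)$ entries.

Condition on this history, and write $p(v)$, $q(v)$ and $\mu$ for its distributions and mismatch probability. A match at token $v$ has probability at most $\min\{p(v),q(v)\}$. Using $\log z\le z-1$ and $D_{\rm TV}\le\mu$,

$$\mathbb E\ell_t=H(p)-\sum_vp(v)\log^+\frac{q(v)}{p(v)}\ge H(p)-\mu,\qquad\mathbb E\Big[\mathbb 1_{t\notin\mathcal D}\log^+\frac{p_t}{q_t}\Big]\le\mu.$$

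The winning time $\Theta_t$ is $\mathrm{Exp}(1)$ and independent of $Y_t$. Given $Y_t=y$ and $\Theta_t=\theta$, the variables $S_{h,v}-p(v)\theta$ for $v\ne y$ are i.i.d. $\mathrm{Exp}(1)$. A match then has probability $e^{-a\theta}$, where

$$a=\sum_{v\ne y}\big(q(v)p(y)/q(y)-p(v)\big)_+,$$

with $a=\infty$ if $q(y)=0$. Consequently,

$$\mathbb E[\Theta_t\mathbb 1_{t\in\mathcal D}\mid Y_t=y]=1-(1+a)^{-2}\le2\big(1-(1+a)^{-1}\big)=2\Pr[t\in\mathcal D\mid Y_t=y].$$

Since $\mathbb E|\mathcal D|=T\varepsilon$, equations (8) and (9) give

$$\mathbb E\sum_i\big(\log(1/A_i)-\Lambda\big)\ge T\big[(1-\Lambda/c)\rho-(c+4)\varepsilon\big]-\Lambda.\tag{10}$$

*Step 4: the detector.* Keep only $\gamma=1/n$ and the true segmentation in $F$. We have $\log(1-\gamma)\ge-2\gamma$. Also $2\log n\le(1-\gamma)\Lambda$, since $2n\le2^n$. Hence

$$-\log P\ge-\log T-\frac{2T}n+(1-\gamma)\sum_i\big(\log^+(1/A_i)-\Lambda\big).\tag{11}$$

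Take expectations, apply (10), and use $\Lambda+\log T\le3\log(2T)$. This proves (ii).

*Step 5: edits.* The edited text has length at most $T+m$. It can be cut into $k$ possibly empty strings, all but $m$ of which equal the corresponding $w_i$. Since $\varphi_\gamma\ge\gamma$, using these cuts lowers the bound (11) by at most $m(\log2+\max_i\log^+(1/A_i))$.

The tree of the $i$-th output segment is determined by variables with smaller indices, and it has at most $VTe^c$ leaves. A union bound gives $\Pr[\min_iA_i<e^{-x}]\le VT^2e^{c-x}$. Thus $\mathbb E\max_i\log^+(1/A_i)\le c+\log(VT^2)+1$, which proves (iii). □

### A.4 A Hard Family of Targets and Drafts

Fix $V\ge3$, integers $k,m\ge1$ and $0<\pi\le1$. Put $d=k+L+1$ and $\lambda=k\log V$, and fix a block length $n\ge md$. The first $md$ positions of a block form $m$ slots of length $d$.

The *plan* $\theta$ of a block consists of independent uniform choices of:

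- a slot $J\in\{1,\dots,m\}$;
- a string $x\in\mathcal W^n$;
- a tail in $\mathcal W^{n-Jd}$ for each token $s$ other than $s_0:=x_{Jd}$.

The tail of $s_0$ is $x_{>Jd}$. The first $k$ positions of slot $J$ are the *burst*, and position $Jd$ is the *switch*.

The draft is uniform at burst positions. At every other position $t\le Jd$ it is a point mass at $x_t$. After the switch, it deterministically follows the tail of the switch token in its history. The target is identical, except that at the switch it is a point mass at a token $s^*$. This token equals $s_0$ with probability $1-\pi$ and is otherwise uniform among the other tokens.

Write $y(z,s)$ for the block with burst content $z\in\mathcal W^k$ and switch token $s$. Put

$$\Delta=\min\Big\{\pi\lambda\,\frac{V-3}{V-1},\ \log m\Big\}.$$

**Lemma 3 (One block).** *For every $f:\mathcal W^n\to(0,\infty)$ with uniform mean $\bar f$,*

$$\mathbb E_\theta\max_z\exp\big(\mathbb E_{s^*}\log f(y(z,s^*))\big)\le e^{\lambda-\Delta+4}\,\bar f.$$

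*Proof.* Assume $\bar f=1$. For uniform $x$, let $G_j(x)=(\mathbb E[\sqrt{f(x)}\mid x_{<jd}])^2$ and $G^*=\max_{j\le m}G_j$. Doob's $L^2$ inequality gives $\mathbb EG^*\le4$. Write $y_z=y(z,s_0)$. The quantity being maximized is

$$Q(z)=f(y_z)^{1-\pi}\,G_J(y_z)^\pi\,\xi(z)^\pi,\qquad\xi(z):=\frac{\prod_{s\ne s_0}f(y(z,s))^{1/(V-1)}}{G_J(y_z)}.$$

*Step 1: the alternative tails.* Fix $J,x,z$ and let $r=(V-1)/2\ge1$. Let $a_s$ be the mean of $\sqrt f$ over strings that agree with $y_z$ before the switch and have switch token $s$. The average of $a_s$ over all $s$ is $\sqrt{G_J(y_z)}$. The alternative tails are independent, so the AM–GM inequality gives

$$\mathbb E[\xi(z)^r\mid J,x]=\frac{\prod_{s\ne s_0}a_s}{G_J(y_z)^r}\le\Big(\frac V{V-1}\Big)^{V-1}\le e.$$

There are $e^\lambda$ values of $z$. By Jensen's inequality,

$$\mathbb E[\xi(z)^\pi\mid J,x]\le e,\qquad\mathbb E\big[\max_z\xi(z)^\pi\mid J,x\big]\le e^{1+\pi\lambda/r}.\tag{12}$$

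Call $j$ a *record* of a string if $G_j^\pi>2\max_{i<j}G_i^\pi$ there, where the empty maximum is zero.

*Step 2: contents for which $J$ is not a record of $y_z$.* For $i<J$ we have $G_i(y_z)=G_i(x)$. Thus every such $z$ satisfies

$$Q(z)\le2\Big(\sum_{z'}f(y_{z'})\Big)^{1-\pi}G^*(x)^\pi\max_{z'}\xi(z')^\pi.$$

The sum has expectation $e^\lambda$. By (12) and Hölder's inequality, the right side has expectation at most $8e\cdot e^{\lambda-\pi\lambda(1-1/r)}$.

*Step 3: contents for which $J$ is a record of $y_z$.* Bound the maximum by the sum over these $z$. For uniform $z$, the string $y_z$ is uniform and independent of $J$. By (12), the expected sum is at most

$$\frac{e^{1+\lambda}}m\,\mathbb E_x\Big[f(x)^{1-\pi}\sum_{j\text{ record of }x}G_j(x)^\pi\Big].$$

The terms of the inner sum at least double, so it is at most $2G^*(x)^\pi$. Hölder's inequality bounds the display by $8e\cdot e^\lambda/m$.

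Add Steps 2 and 3, and use $1-1/r=(V-3)/(V-1)$ and $16e<e^4$. □

**Lemma 4 (Many blocks).** *If $\lambda>\rho n$ and $\pi<\varepsilon n$, then $\sigma^*_V(\rho,\varepsilon)\le(\lambda-\Delta+4)/n$.*

*Proof.* Concatenate $B=\lfloor T/n\rfloor$ independent blocks, with plans $\theta_b$ and switch tokens $s_b^*$. Force the remaining positions to a fixed token in both models. Fix a decoder and detector, and then fix the key and private randomness.

Regard $F=P^{-(1-1/T)}/T$ as a function of the $B$ blocks, with uniform mean $\bar F$. Define $\Phi_B=F$ and, going backward,

$$\Phi_{b-1}(y_{<b};\theta_{\ge b})=\max_z\exp\mathbb E_{s_b^*}\log\Phi_b\big(y_{<b},\,y_b(z,s_b^*);\,\theta_{>b}\big).$$

Apply Lemma 3 with $y_{<b}$ and $\theta_{>b}$ fixed, and then average over uniform $y_{<b}$ and over $\theta_{>b}$. Iterating gives $\mathbb E\Phi_0\le e^{B(\lambda-\Delta+4)}\bar F$.

The switch lies $L+1$ positions after the end of its burst. Given all the plans, the earlier output blocks and the burst content $z_b$ are therefore functions of $s^*_{<b}$. The decoder commits only tokens of positive target probability, so $Y_b=y_b(z_b,s_b^*)$. It follows that

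$$\mathbb E\log\Phi_b(Y_{\le b};\theta_{>b})\le\mathbb E\log\Phi_{b-1}(Y_{<b};\theta_{\ge b}).$$

Chaining these inequalities and applying Jensen's inequality gives $\mathbb E\log F(Y)\le B(\lambda-\Delta+4)+\log\bar F$. Average over the key and private randomness, using (6). The mean strength over our random pairs $(p,q)$ is then at most

$$\frac{B(\lambda-\Delta+4)+\log T}{T-1}.$$

For large $T$, every pair has $\rho(p)=B\lambda/T\ge\rho$. Moreover, $T\varepsilon(p,q)$ is the number of blocks with $s^*\ne s_0$, which is binomial with parameters $B$ and $\pi$. Hence $\varepsilon(p,q)\le\varepsilon$ with probability tending to one. Strength is non-negative, so conditioning on this event and letting $T\to\infty$ proves the lemma. □

### A.5 Proof of Theorem 3

Put $\Lambda_0=\log(1/(\rho\varepsilon))$. It tends to infinity as $\varepsilon\to0$, uniformly in $\rho\le1$.

*Part (i), achievability.* Strength is non-negative, so we may assume $\delta<\rho/2$, that is, $\varepsilon\Lambda_0<\rho/4$. Take $n=\lceil(\rho\varepsilon)^{-1/2}\rceil$, so that $\Lambda=(1+o(1))\Lambda_0$. Take $c=\sqrt{\rho\Lambda/\varepsilon}$, which is at least $\Lambda$ for small $\varepsilon$. The right side of (5) increases with $\rho(p)$ and decreases with $\varepsilon(p,q)$. As $T\to\infty$, the loss over the whole class is therefore at most

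$$\frac{\rho\Lambda}c+c\varepsilon+4\varepsilon+\frac3n\le2\sqrt{\rho\varepsilon\Lambda}+7\sqrt{\rho\varepsilon}=(2+o(1))\delta.$$

*Part (i), impossibility.* Let $n_0=\max\{\sqrt{\Lambda_0/(2\rho\varepsilon)},\ \Lambda_0/(2\rho)\}$. In Appendix A.4 choose

$$k=1,\quad n=\lceil n_0\rceil,\quad m=\lfloor n/(L+2)\rfloor,\quad V=\lfloor e^{\rho n}\rfloor+1,\quad\pi=\frac{\Lambda_0-1}{2\rho n}.$$

Then $\rho n<\lambda\le\rho n+1$, $\pi<1$ and $\pi<\varepsilon n$. Also $V\to\infty$, $\pi\lambda\ge(\Lambda_0-1)/2$ and $\log m\ge\Lambda_0/2-O(1)$. Thus $\Delta\ge(1-o(1))\Lambda_0/2$, and Lemma 4 gives

$$\rho-\sigma^*\ge\frac{\Delta-5}n\ge(1-o(1))\frac{\Lambda_0}{2n_0}=(1-o(1))\min\{\delta/\sqrt2,\ \rho\}.$$

*Part (ii).* Put $a=\log(1/\rho)>6.9$. For a burst length $k$, let $n=\lceil\lambda/\rho\rceil-1$, so that $\rho n<\lambda\le\rho n+\rho$. Take the least $k$ with $\rho n^2>2a/\varepsilon$. As $\varepsilon\to0$, we have $k\to\infty$ and $n=(1+o(1))\sqrt{2a/(\rho\varepsilon)}$.

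Set $m=\lfloor n/d\rfloor$ and $\pi=2a/\lambda$. Then $\pi<\varepsilon n$. Since $n/d\to(\log V)/\rho$, for small $\varepsilon$ we also have $m\ge1/\rho$ and $\pi\le1$. As $V\ge5$, it follows that $\Delta\ge a$. Lemma 4 gives

$$\rho-\sigma_V^*\ge\frac{a-4-\rho}n\ge\frac{0.4\,a}n\ge\tfrac14\sqrt{\rho\varepsilon a}$$

for all sufficiently small $\varepsilon$. □
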